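\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{arule}{Assignment Rule}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Cand}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}

\title{One Threshold of Voter Passion Gives\\ Constant Distortion for Metric Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and candidates lie in an unknown metric space, and each voter must be assigned to a candidate, subject to capacities, so that the total distance is small. If the $n$ voters only rank the candidates, every mechanism is known to have distortion $\Omega(\log n)$, even with randomization. We show that one threshold on preference strength removes all dependence on the size of the instance. Fix any $\tau>1$, and suppose that each voter reports, for every pair of candidates, whether one is more than $\tau$ times as far from her as the other. We give a deterministic mechanism which uses only these bits and has distortion bounded by a constant depending only on $\tau$. It works in every metric space, for arbitrary capacities, and knows no distances. A second mechanism does the same for the maximum cost of a voter. The constants we obtain are large. We also show that for total cost the best constant must grow both as $\tau\to1$ and as $\tau\to\infty$.
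\end{abstract}

\section{Introduction}
A family choosing among schools can rarely say how much each school would cost it, in units that could be compared with those of other families. It can usually say which of two schools suits it better. Metric distortion measures what is lost by relying on such statements. Voters and candidates are points of a hidden metric space, costs are distances, and a mechanism is compared with the outcome that would have been best had the distances been known \cite{ABEPS,survey}.

Abramowitz, Anshelevich and Zhu \cite{AAZ} pointed out that people can also tell us which of their preferences are \emph{strong}. They defined the strength of a preference as a ratio of distances, and showed that comparing this ratio with a threshold improves the distortion of electing one winner. For that problem rankings already give distortion $3$ \cite{GHS}, so passion can only replace one constant by another.

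Rankings fare much worse when candidates have limited room, as schools do, and voters must be matched to them. Here no ordinal mechanism has constant distortion \cite{ACR}. The obstacle remains when each voter also names all candidates within a given factor of her favorite \cite{GKRSV}. Constant distortion becomes possible if the distances between the candidates are public \cite{AZ}, but then most of the geometry is no longer hidden. We ask whether a single threshold of passion can make up for not knowing the geometry, and we show that it can.

\subsubsection*{Model and Notation}
There is a set $\V$ of $n$ voters and a set $\Cand$ of $m$ candidates, located in an arbitrary unknown metric space $d$. Several of them may share a location. Candidate $a$ has a positive integer capacity $q_a$, and $\sum_a q_a\ge n$. An \emph{assignment} is a map $M:\V\to\Cand$ which sends at most $q_a$ voters to each $a$. Perfect matching is the case $m=n$ with unit capacities. The social cost and maximum cost of $M$ are
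$$SC(M)=\sum_{i\in\V}d(i,M(i)),\qquad MC(M)=\max_{i\in\V}d(i,M(i)).$$

A threshold $\tau>1$ is common to all voters and known to the mechanism. Voter $i$ \emph{strongly prefers} $a$ to $b$, written $a\gg_i b$, if
$$d(i,b)>\tau\, d(i,a).$$
Her \emph{ballot} is the relation $\gg_i$, which she reports truthfully. The mechanism sees only the ballots and capacities. In particular, it does not learn the direction of a weak preference. This is the ``undecided voters'' model of \cite{AAZ}. A mechanism has \emph{distortion} at most $\delta$ for an objective if, on every instance, the cost of its assignment is at most $\delta$ times that of the best assignment. For randomized mechanisms we use the expected cost.

\subsubsection*{Our Contributions}
Our main result is the following. Table~\ref{tab} compares it with earlier bounds.

\begin{theorem}\label{thm:main}
For every $\tau>1$ there is a constant $\delta(\tau)$ and a deterministic mechanism which, given the ballots for threshold $\tau$, has social cost distortion at most $\delta(\tau)$. This holds for all metric spaces, all $n$ and $m$, and all capacities. A second deterministic mechanism has the same guarantee for maximum cost. For fixed rational $\tau$, both run in polynomial time.
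\end{theorem}

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Information & Lower bound & Upper bound\\ \hline
Rankings & $\Omega(\log n)$ \cite{ACR} & $\widetilde O(n^{\log_4 3})$ \cite{CHHHR,HO}\\ \hline
Rankings and a threshold relative to the favorite & $\Omega(\log n)$ \cite{GKRSV} & $\widetilde O(n^{\log_4 3})$ \cite{CHHHR,HO}\\ \hline
Rankings and all distances between candidates & $3$ \cite{AZ} & $3$ \cite{AZ}\\ \hline
Strong preferences only, fixed $\tau>1$ (this paper) & $\Omega\big(\tau+\frac1{\tau-1}\big)$ & $O_\tau(1)$\\ \hline
\end{tabular}
\caption{Social cost distortion of deterministic perfect matching in general metric spaces. The last lower bound is for $n$ large in terms of $\tau$.}
\label{tab}
\end{table}

The information we use is small. The candidates to which $i$ strongly prefers $a$ form a suffix of her ranking, and this suffix shrinks as $a$ moves down the ranking. So if her ranking is already known, at most $2m$ yes-or-no questions determine her ballot.

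The ballots do not determine the metric, even approximately. A strong preference may hide an arbitrarily large ratio, and small uncertainties multiply along a chain of comparisons. The proof rests on the observation that \emph{uncertainty accumulates only across gaps}, that is, ranges of distances at which a voter has no candidate. We turn this into a structure theorem (Theorem~\ref{thm:scale}). Roughly, any metric that explains the ballots agrees with the true one up to an unknown local scale, and this scale changes only in proportion to the gaps between clusters of candidates. Our mechanisms charge a toll for crossing such gaps, and the toll pays for the error in the scale.

\section{Related Work and Discussion}
The distortion of metric matching was first studied by Caragiannis et al.\ \cite{CFFHT}, and its value for ordinal mechanisms was posed as an open problem in \cite{survey}. Anari, Charikar and Ramakrishnan \cite{ACR} proved a deterministic upper bound of $O(n^2)$ and a lower bound of $\Omega(\log n)$ which also holds for randomized mechanisms. Charikar et al.\ \cite{CHHHR} recently obtained $O(n^{\log_4 3})$ with randomization, which can be removed at a polylogarithmic loss \cite{HO}. For maximum cost, Hastings and Ramakrishnan \cite{HR} gave an ordinal bound polynomial in $n$. On the line, rankings suffice for distortion $3$ \cite{FGLRV}.

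The work closest to ours is that of Gkatzelis et al.\ \cite{GKRSV}, who study assignment with the threshold approvals of \cite{AFJV}. There each voter compares every candidate with her \emph{favorite}. Their constant upper bounds use the distances between candidates, and without these distances they prove a lower bound of $\Omega(\log n)$, even when rankings are given. Theorem~\ref{thm:main} shows that the same question, asked of all pairs as in \cite{AAZ}, escapes this bound. Strength information for single-winner metric voting is also studied in \cite{AALS}, and questions about ratios appear as comparison queries in the utilitarian model of \cite{ABFV}.

{\bf Techniques~~} Several of our tools are borrowed. Moving each voter to her favorite candidate comes from \cite{AZ}, and optimizing over designed virtual distances is also the approach of \cite{GKRSV}. We use single-linkage clustering, linear programming duality, and McShane's formula for Lipschitz functions \cite{McShane}. Chaining comparisons to control ratios of distances is familiar from the theory of quasisymmetric maps \cite{TV}. Our second lower bound adapts the tree instance of \cite{ACR}. The new steps are the bound on the change of scale in terms of gaps, and the conversion of a dual solution for the tolled distances into one for the unknown metric.

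\section{Preliminaries and Lower Bounds}
Call a metric on $\V\cup\Cand$ \emph{consistent} if it induces the given ballots. Adding a small $\epsilon>0$ to the distance between every two distinct elements of $\V\cup\Cand$ changes no ballot. By letting $\epsilon\to0$, we may assume in our upper bounds that all these distances are positive.

Our mechanisms begin by computing one consistent metric $D$, the \emph{reference metric}. It is a solution of the following linear constraints: the triangle inequalities; $D\ge1$ on distinct elements; $D(i,b)\ge\tau D(i,a)+1$ when $a\gg_i b$; and $D(i,b)\le\tau D(i,a)$ otherwise. A large multiple of $d$ is feasible. The only relation between the two metrics that we use is
\begin{equation}\label{eq:same}
D(i,b)>\tau D(i,a)\iff d(i,b)>\tau d(i,a).
\end{equation}
Let $t_i$ be a candidate nearest to $i$ under $D$. By \eqref{eq:same},
\begin{equation}\label{eq:top}
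d(i,t_i)\le\tau\,d(i,a)\qquad\text{for all }a\in\Cand.
\end{equation}

We write $x\lesssim y$ if $x$ is at most $y$ times a positive constant depending only on $\tau$. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

\subsection{Lower Bounds on Distortion with One Threshold}
The constant in Theorem~\ref{thm:main} cannot be independent of $\tau$.

\begin{theorem}\label{thm:lower}
For perfect matching, every deterministic mechanism has distortion at least $\tau$ for both objectives. If $\tau\le 5/4$ and $k=\lfloor 1/(4(\tau-1))\rfloor$, then with $2^k$ voters every mechanism has social cost distortion at least $k/14$, even if it is randomized and is also given rankings.
\end{theorem}

\begin{proof}
For the first claim, place two voters and two candidates alternately on a cycle with edge lengths $1,\tau,1,\tau$. Both ballots are empty, so the chosen matching may be the one using both long edges.

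For the second, take a complete binary tree of height $k$. Put a voter at each leaf and a candidate at each internal node, and add one more candidate $z$. Each voter sorts the candidates into tiers. Tier $2h-1$ is her ancestor at height $h$. Tier $2h$ consists of the candidates in the subtree of that ancestor's other child. Tier $2k+1$ is $z$. She strongly prefers $a$ to $b$ exactly when $a$ is in an earlier tier.

We build a consistent metric for each leaf $\ell$. Let $\beta=2\tau-1$, so $\tau<\beta\le3/2$. Let $p_h$ be the ancestor of $\ell$ at height $h$, and let $T_h$ be the child subtree of $p_h$ which avoids $\ell$. Start with the point $\ell$. For $h=1,\dots,k$, add $p_h$ at distance $\beta^{2h-1}$ from all earlier points, and then attach a point $y_h$ to $p_h$ by a pendant edge of length $\beta^{2h}-\beta^{2h-1}$. Finally add $z$ at distance $\beta^{2k+1}$ from everything. Each step preserves the triangle inequality. Now replace $y_h$ by a tiny copy of a metric on $T_h$ which induces the correct ballots inside $T_h$, keeping the distances to all other points. Such a metric exists by induction on the height.

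Voter $\ell$ sees tier $s$ at distance $\beta^s$. A voter in $T_h$ sees tiers up to $2h-2$ at tiny distances, tier $2h-1$ at distance $\beta^{2h}-\beta^{2h-1}$, and each tier $s\ge2h$ at distance $\beta^s$. So the metric is consistent. Distances within a tier are equal, so one ranking profile fits all choices of $\ell$.

Match $\ell$ to $z$, and match each $T_h\cup\{p_h\}$ internally. This costs at most $\beta^{2k}(1+\beta)\le 2.5e<7$. On the other hand, fix any matching and choose $\ell$ uniformly at random. For each $h$, with probability at least $1/2$ the partner of $p_h$ is outside $T_h$. In that case some voter of $T_h$ is matched outside $T_h\cup\{p_h\}$ and pays at least $1$. The expected cost is at least $k/2$, and averaging over the mechanism's choice of matching proves the claim.
\end{proof}

\section{What Strong Preferences Reveal about the Metric}
We first locate the places where a ballot can hide a very large ratio. We then bound the uncertainty everywhere else.

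\subsection{Blocs of Candidates}
A voter $i$ is \emph{devoted} to a nonempty set $N\subseteq\Cand$ if $a\gg_i b$ for all $a\in N$ and $b\notin N$. She is \emph{undecided} on $N$ if she has no strong preference between two members of $N$.

\begin{definition}
A nonempty set $N\subseteq\Cand$ is a \emph{bloc} if $|N|=1$, or if some voter is devoted to $N$ and every voter is devoted to $N$ or undecided on $N$. A bloc is \emph{trivial} if all voters are undecided on it.
\end{definition}

Note that $\Cand$ is a bloc, and that a bloc contained in a trivial bloc is trivial.

\begin{lemma}\label{lem:sep}
Any two blocs are nested or disjoint. For distinct candidates $a,b$,
$$\sum_{\text{blocs }N:\ a\in N,\ b\notin N}\diam_d(N)\le\frac{2\tau}{(\tau-1)^2}\,d(a,b).$$
\end{lemma}

\begin{proof}
Suppose that $N,N'$ are blocs with $u\in N\cap N'$, $v\in N\setminus N'$ and $v'\in N'\setminus N$. A voter $i$ devoted to $N$ has $u\gg_i v'$, so she is also devoted to $N'$. Then $v\gg_i v'$ and $v'\gg_i v$, which is impossible.

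Let $N_1\subsetneq\dots\subsetneq N_k$ be the blocs in the sum which have at least two members; we may assume $k\ge1$. A voter $i$ devoted to $N_1$ has a strong preference inside each later $N_j$, so she is devoted to all of them. Let $r_j=\max_{u\in N_j}d(i,u)$. Then $r_{j+1}>\tau r_j$, and $d(a,b)\ge d(i,b)-d(i,a)>(\tau-1)r_k$. The sum is at most $\sum_j2r_j\le2\tau r_k/(\tau-1)$.
\end{proof}

Let $N$ be a nontrivial bloc. Its \emph{children} are the maximal blocs properly contained in it, and they partition $N$. Choose one \emph{representative} from each child. Let $F_N$ be the set of representatives, and let $\pi_N(a)$ be the representative of the child containing $a$. If $a,b$ lie in different children, with representatives $u,v$, then Lemma~\ref{lem:sep} gives
\begin{equation}\label{eq:rep}
d(a,u)+d(b,v)\lesssim\min\{d(a,b),\,d(u,v)\}.
\end{equation}

Let $W_N$ be the set of voters who have a strong preference inside $F_N$. It is nonempty: if some child has two members, a voter devoted to that child belongs to $W_N$, and otherwise $F_N=N$. For the rest of this section we fix $N$ and write $F=F_N$ and $W=W_N$. Let
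$$L=\frac{2\tau^3(\tau+2)}{\tau-1}>2.$$
The next lemma says that a voter's sorted distances to $F$ have no large jump, except possibly after the first.

\begin{lemma}\label{lem:gap}
Let $i\in W$ and $S\subsetneq F$ with $|S|\ge2$. Then $\min_{v\in F\setminus S}d(i,v)\le L\max_{u\in S}d(i,u)$. The same holds for $D$.
\end{lemma}

\begin{proof}
The argument applies to any consistent metric. Let $r=\max_{u\in S}d(i,u)$, and suppose that $d(i,v)>Lr$ for all $v\in F\setminus S$. Let $N'=\pi_N^{-1}(S)$. We show that $N'$ is a bloc, which contradicts the maximality of the children of $N$.

If $i$ is undecided on a child, her distances to its members are within a factor $\tau$ of her distance to its representative. Otherwise she is devoted to that child. Its representative is then her nearest point of $F$ and lies in $S$, and since $|S|\ge2$ all its members are within distance $r$ of her. Also, $i$ is devoted to $N$ because $i\in W$. Hence $d(i,a)\le\tau r$ for $a\in N'$, and $d(i,b)>Lr/\tau$ for every $b\in\Cand\setminus N'$.

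Let $\rho=2\tau^2r/(\tau-1)$. If a voter $j$ has $a\gg_j a'$ with $a,a'\in N'$, then $(\tau-1)d(j,a)<d(a,a')\le2\tau r$. So all of $N'$ is within distance $2\tau r/(\tau-1)+2\tau r=\rho$ of $j$. This last statement also holds for $j=i$. For each such $j$ we have $d(i,j)\le2\rho$, and so $d(j,b)>Lr/\tau-2\rho=\tau\rho$ for every $b\notin N'$. Thus $j$ is devoted to $N'$, and $N'$ is a bloc.
\end{proof}

\subsection{Clusters and Their Scales}
For $k\in\mathbb Z$, let $G_k$ be the graph on $F$ which joins distinct $u,v$ if some $i\in W$ has $D(i,u)\le2^k$ and $D(i,v)\le2^k$. A \emph{cluster} is a connected component of some $G_k$ with at least two members. The clusters form a tree under inclusion, with root $F$. We write $X^+$ for the parent of a cluster $X\ne F$, and $X(u,v)$ for the smallest cluster containing distinct $u$ and $v$. The \emph{width} and \emph{radius} of $X$ are
$$w(X)=\min\{2^k: X\text{ is a component of }G_k\},\qquad R(X)=\min_{i\in W}\max_{u\in X}D(i,u).$$
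Let $i_X$ be a voter attaining $R(X)$. Both quantities are at least $1$ and are monotone under inclusion, and $\diam_D(X)\le2R(X)$. The radius can be far larger than the width, as happens for a long row of evenly spaced points.

\begin{lemma}\label{lem:cluster}
Let $X$ be a cluster and $i\in W$.
\begin{enumerate}
\item[(a)] If $X=X(u,v)$, then $\max\{D(i,u),D(i,v)\}>w(X)/2$. Also $w(X)<2R(X)$.
\item[(b)] If $X\ne F$, then $2w(X)\le w(X^+)<2LR(X)$.
\item[(c)] When the numbers $D(i,u)$, $u\in X$, are sorted, consecutive ones differ by at most $2w(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(X)=2^k$. The pairs with $X(u,v)=X$ are the pairs of $X$ lying in different components of $G_{k-1}$, and there is such a pair. This gives (a). By Lemma~\ref{lem:gap}, voter $i_X$ has all of $X$ and a point of $F\setminus X$ within $D$-distance $LR(X)$. Since $X$ is still a component at scale $w(X^+)/2\ge w(X)$, we get (b). For (c), note that $X$ is connected by edges of $D$-length at most $2w(X)$.
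\end{proof}

We can now state the structure theorem. One should think of $\lambda(X)$ as the unknown exchange rate between $D$ and $d$ on the cluster $X$.

\begin{theorem}\label{thm:scale}
There is a positive integer $K$ depending only on $\tau$ for which the following holds. For every consistent metric $d$ with positive distances, there are numbers $\lambda(X)>0$ such that for every cluster $X$ and all $u,v\in X$:
\begin{enumerate}
\item[(a)] $d(u,v)\lesssim\lambda(X)\big(D(u,v)+w(X)\big)$.
\item[(b)] If $u\ne v$, and either $X=X(u,v)$ or $D(u,v)\ge w(X)$, then for every voter $i\in\V$,
$$\lambda(X)\big(D(u,v)+w(X)\big)\lesssim\min\{\diam_d(F),\ d(i,u)+d(i,v)\}.$$
\item[(c)] $\displaystyle\sum_{\text{clusters }Y:\ u\in Y\subsetneq X}|\lambda(Y)-\lambda(Y^+)|\,R(Y)\le K\lambda(X)w(X)$.
\end{enumerate}
\end{theorem}

The important feature of (c) is that its right side contains the width of $X$ and not its radius. We prove the theorem by studying one voter at a time, and then combining their views.

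\subsection{The View of a Single Voter}
For $i\in W$, let $s_i$ be the second smallest and $e_i$ the largest of the numbers $D(i,u)$, $u\in F$, counted with multiplicity. For $r\ge s_i$ define the nondecreasing function
$$f_i(r)=\max\{d(i,u):u\in F,\ D(i,u)\le r\}.$$

\begin{lemma}\label{lem:f}
Let $i,j\in W$ and $r\ge s_i$, and let $\gamma=\ln\tau/\ln(\tau L)$.
\begin{enumerate}
\item[(a)] $f_i(\tau r)\le\tau Lf_i(r)$. Hence $f_i(r')\asymp f_i(r)$ whenever $r\le r'\lesssim r$.
\item[(b)] If $r\le r'\le2e_i$, then $f_i(r)\le\tau(r/r')^\gamma f_i(r')$.
\item[(c)] If $r\ge s_j$, and some point of $F$ is within $D$-distance $r$ of both $i$ and $j$, then $f_i(r)\asymp f_j(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S=\{u\in F:D(i,u)\le r\}$. We may assume $S\ne F$. By Lemma~\ref{lem:gap}, some $v\in F\setminus S$ has $d(i,v)\le Lf_i(r)$. Every $u$ with $D(i,u)\le\tau r$ has $D(i,u)\le\tau D(i,v)$, and so $d(i,u)\le\tau d(i,v)$ by \eqref{eq:same}.

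(b) Suppose that $x\ge s_i$ and $\tau x<e_i$. Let $v$ be the $D$-nearest point of $F$ to $i$ among those with $D(i,v)>\tau x$. Lemma~\ref{lem:gap} and \eqref{eq:same} give
\begin{equation}\label{eq:next}
D(i,v)\le\tau Lx\qquad\text{and}\qquad d(i,v)>\tau f_i(x).
\end{equation}
So $f_i(\tau Lx)>\tau f_i(x)$. Since $L>2$, this applies whenever $x\ge r$ and $\tau Lx\le r'$. Apply it $\lfloor\log_{\tau L}(r'/r)\rfloor$ times, starting from $r$.

(c) Let $t$ be the $D$-nearest point of $F$ to $i$. Some $v\in F$ has $\tau D(i,t)<D(i,v)\le\tau Lr$. Indeed, if $\tau r<e_i$ we use \eqref{eq:next}, and otherwise the farthest point works because $i\in W$. Thus $f_i(\tau Lr)>\tau d(i,t)$. Let $v'$ attain $f_i(\tau Lr)$. Since $D(i,j)\le2r$,
$$(1-1/\tau)f_i(\tau Lr)\le d(i,v')-d(i,t)\le d(t,v')\le2f_j\big((\tau L+2)r\big)\lesssim f_j(r).$$
So $f_i(r)\lesssim f_j(r)$, and the other direction is symmetric.
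\end{proof}

The next lemma shows that uncertainty accumulates only across gaps. Outside the integral, the error is a single constant, however many scales lie between $r$ and $r'$.

\begin{lemma}\label{lem:drift}
Let $i\in W$ and $s_i\le r\le r'\le e_i$. Let $g$ be a positive nondecreasing function on $[r,r')$. Suppose that for each $x\in[r,r')$, each of the intervals $[x-g(x),x]$ and $(x,x+g(x)]$ contains one of the numbers $D(i,u)$, $u\in F$. Then
$$\left|\ln\frac{f_i(r')}{r'}-\ln\frac{f_i(r)}{r}\right|\lesssim1+\int_r^{r'}\frac{g(x)}{x^2}\,dx.$$
\end{lemma}

\begin{proof}
Write $H(x)=\ln(f_i(x)/x)$. For $r\le x\le r'/(\tau^2L)$ we describe two kinds of step. Each moves from $x$ to some $x'\in[\sqrt\tau\,x,\ \tau Lx]$.

\emph{Weak step.} If $g(x)\le(1-\tau^{-1/2})x$, let $x'=\tau(x-g(x))$. Choose $u\in F$ with $D(i,u)\in[x-g(x),x]$. Every $v$ with $D(i,v)\le x'$ has $D(i,v)\le\tau D(i,u)$, and so $f_i(x')\le\tau d(i,u)\le\tau f_i(x)$. Therefore $H(x')-H(x)\le-\ln(1-g(x)/x)$. If instead $g(x)>(1-\tau^{-1/2})x$, let $x'=\tau x$. Then $H(x')-H(x)\le\ln L$ by Lemma~\ref{lem:f}(a). In both cases
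$$H(x')-H(x)\lesssim g(x)/x.$$

\emph{Strong step.} Let $x'=D(i,v)$ with $v$ as in \eqref{eq:next}. Then $x'\le\tau x+g(\tau x)$ and $f_i(x')>\tau f_i(x)$. Therefore
$$H(x)-H(x')\le\ln\frac{x'}{\tau x}\le\frac{g(\tau x)}{\tau x}.$$

Start at $r$ and repeat one kind of step for as long as the current point is at most $r'/(\tau^2L)$. The final point lies in $(r'/(\tau^2L),r']$, so by Lemma~\ref{lem:f}(a) its value of $H$ is within a constant of $H(r')$. Consider the points $y$ at which $g$ was evaluated. The intervals $[y,\sqrt\tau\,y)$ are disjoint and lie in $[r,r')$. Since $g$ is nondecreasing,
$$(1-\tau^{-1/2})\frac{g(y)}{y}\le\int_y^{\sqrt\tau\,y}\frac{g(x)}{x^2}\,dx.$$
Summing over weak steps bounds $H(r')-H(r)$, and summing over strong steps bounds $H(r)-H(r')$.
\end{proof}

\subsection{Combining the Views of All Voters}
Our first estimate for the scale of a cluster is $\lambda_0(X)=f_{i_X}(R(X))/R(X)$. All nearby voters agree with it, at all distances between the width and the radius.

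\begin{lemma}\label{lem:window}
Let $X$ be a cluster, $i\in W$ and $r\ge s_i$. Suppose that some point of $X$ is within $D$-distance $r$ of $i$, and that $w(X)/2\le r\le4R(X)$. Then $f_i(r)\asymp\lambda_0(X)\,r$.
\end{lemma}

\begin{proof}
Let $r'=\max\{r,\max_{u\in X}D(i,u)\}$, so that $R(X)\le r'\le6R(X)$. If $r'>r$, then by Lemma~\ref{lem:cluster}(c) we can apply Lemma~\ref{lem:drift} with $g=2w(X)$. The integral is at most $2w(X)/r\le4$. So in every case $f_i(r)/r\asymp f_i(r')/r'$. Parts (c) and (a) of Lemma~\ref{lem:f} then give $f_i(r')\asymp f_{i_X}(r')\asymp f_{i_X}(R(X))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
The function $\lambda_0$ may change by a constant factor along every edge of the cluster tree, which is too much for (c). We therefore smooth it.

Give the edge from $Y$ to $Y^+$ the length $w(Y^+)/R(Y)$, which is less than $2L$. Let $\Delta$ be the resulting distance between clusters. Consider an upward path $Y=Y_0\subsetneq\dots\subsetneq Y_k=X$. Put $i=i_Y$ and $r_j=\max_{u\in Y_j}D(i,u)$. Then $r_0=R(Y)$, $r_j\ge R(Y_j)$, and $r_k\le R(Y)+2R(X)\le3R(X)$. By Lemma~\ref{lem:cluster}(c), Lemma~\ref{lem:drift} applies from $r_0$ to $r_k$, with $g=2w(Y_{j+1})$ on $[r_j,r_{j+1})$. The integral is at most $\sum_j2w(Y_{j+1})/r_j\le2\Delta(X,Y)$. Lemma~\ref{lem:window} gives $f_i(r_k)/r_k\asymp\lambda_0(X)$. Hence
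$$|\ln\lambda_0(X)-\ln\lambda_0(Y)|\le A+A\,\Delta(X,Y)$$
for some $A$ depending only on $\tau$. By passing through the lowest common ancestor, any two clusters satisfy this inequality with $2A+A\,\Delta(X,Y)$ on the right. Define
$$\lambda(X)=\min_Y\ \lambda_0(Y)\,e^{A\Delta(X,Y)},$$
where the minimum is over all clusters. Then $e^{-2A}\lambda_0\le\lambda\le\lambda_0$, so Lemma~\ref{lem:window} also holds with $\lambda$ in place of $\lambda_0$. Moreover $|\ln\lambda(Y)-\ln\lambda(Y^+)|\le A\,w(Y^+)/R(Y)\le2AL$, which implies
\begin{equation}\label{eq:edge}
|\lambda(Y)-\lambda(Y^+)|\,R(Y)\lesssim\lambda(Y^+)\,w(Y^+).
\end{equation}

\textbf{Part (a).} Since $X$ is connected at scale $w(X)$, some $i\in W$ has both $u$ and another point of $X$ within $D$-distance $w(X)$. Let $r=D(u,v)+w(X)\le4R(X)$. By Lemma~\ref{lem:window}, $d(u,v)\le2f_i(r)\lesssim\lambda(X)r$.

\textbf{Part (b).} First let $i\in W$, and put $r=\max\{D(i,u),D(i,v)\}\ge s_i$. Either hypothesis gives $r\ge w(X)/2$, so $D(u,v)+w(X)\le4\min\{r,R(X)\}$. By \eqref{eq:same}, $f_i(r)\le\tau\max\{d(i,u),d(i,v)\}$. It is therefore enough to show that $\lambda(X)\min\{r,R(X)\}\lesssim f_i(r)$. If $r\le R(X)$, this is Lemma~\ref{lem:window}. If $r>R(X)$, then $\lambda(X)R(X)\le f_{i_X}(r)\lesssim f_i(r)$ by Lemma~\ref{lem:f}(c).

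A voter $i\in W$ has $u'\gg_i v'$ for some $u',v'\in F$, so $(\tau-1)d(i,u')<\diam_d(F)$. Thus $d(i,u)+d(i,v)\lesssim\diam_d(F)$, and since $W$ is nonempty we obtain the bound by $\diam_d(F)$. Finally, a voter $i\notin W$ is undecided on $F$, so $\diam_d(F)\le2\tau d(i,u)$. This gives the bound for her as well.

\textbf{Part (c).} Let $Y\subseteq X$ be a cluster, and choose $i\in W$ with two points of $Y$ within $D$-distance $w(Y)$. Note that $w(X)<2R(X)\le2e_i$. By Lemmas~\ref{lem:window} and~\ref{lem:f}(b),
$$\lambda(Y)w(Y)\asymp f_i(w(Y))\lesssim\Big(\frac{w(Y)}{w(X)}\Big)^{\gamma}f_i(w(X))\asymp\Big(\frac{w(Y)}{w(X)}\Big)^{\gamma}\lambda(X)w(X).$$
Widths at least double at each step up the tree. So the sum of \eqref{eq:edge} over all $Y$ with $u\in Y\subsetneq X$ is bounded by a geometric series, and is at most a constant times $\lambda(X)w(X)$.
\end{proof}

\section{Distortion for Social Cost}
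We now define the distances which our mechanisms optimize. Let $\kappa=10K+4$, with $K$ as in Theorem~\ref{thm:scale}. For a nontrivial bloc $N$ and distinct $u,v\in F_N$, let
$$c_N(u,v)=D(u,v)+\kappa\,w(X(u,v)),$$
and let $c_N(u,u)=0$. The second term is the toll. It is an ultrametric, so $c_N$ is a metric.

Next we shrink each bloc relative to its parent. Let $\eta_{\Cand}=1$. For a nontrivial child $N'$ of $N$, let $\eta_{N'}=\eta_N/\max c_{N'}$. Given candidates $a,b$, let $N$ be the smallest bloc containing both, and set
$$c(a,b)=\begin{cases}0&\text{if $N$ is trivial,}\\ \eta_N\,c_N(\pi_N(a),\pi_N(b))&\text{otherwise.}\end{cases}$$
Two candidates in the same child of a nontrivial bloc $N$ have $c\le\eta_N$. Two candidates in different children have $c\ge\eta_N$, with a value that depends only on the two children. It follows that $c$ satisfies the triangle inequality.

\begin{arule}\label{rule:sum}
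Compute $D$, the candidates $t_i$, and the distances $c$ from the ballots. Choose an assignment $M$ minimizing $\sum_{i\in\V}c(t_i,M(i))$.
\end{arule}

For fixed rational $\tau$ this takes polynomial time. The metric $D$ comes from a linear program. Every bloc with two or more members is a prefix of some voter's ordering by $D$, so there are at most $nm$ sets to test. Each $\eta_N$ is a product of at most $m$ rationals of polynomial size. The last step is a minimum-cost flow problem.

\begin{theorem}\label{thm:sum}
For every $\tau>1$, the social cost distortion of Assignment Rule~\ref{rule:sum} is at most a constant depending only on $\tau$.
\end{theorem}

\noindent\emph{Proof sketch and main idea.} The distances $c$ and $d$ need not be within any bounded factor of each other, so we cannot compare them edge by edge. Instead we take the dual potential which certifies that $M$ is optimal for $c$. We split it into increments along the cluster tree, and multiply each increment by the local exchange rate $\lambda$. This creates errors where the rate changes. Theorem~\ref{thm:scale}(c) bounds those errors in terms of the width, and the toll covers them. The new potential certifies that $M$ is nearly optimal for $d$. We first carry this out inside one bloc.

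\begin{lemma}\label{lem:dual}
Let $N$ be a nontrivial bloc, and let $\phi:F_N\to\mathbb R$ satisfy $|\phi(u)-\phi(v)|\le c_N(u,v)$ for all $u,v$. Then there is $\psi:F_N\to[0,\infty)$ such that:
\begin{enumerate}
\item[(a)] $\psi$ vanishes at every minimizer of $\phi$.
\item[(b)] $|\psi(u)-\psi(v)|\lesssim\min\{\diam_d(N),\ d(i,u)+d(i,v)\}$ for all $u,v\in F_N$ and $i\in\V$.
\item[(c)] If $\phi(u)-\phi(v)\ge c_N(u,v)-1$, then $d(u,v)\lesssim\psi(u)-\psi(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\lambda$ from Theorem~\ref{thm:scale}. Given $u$, let $Y_1\subsetneq\dots\subsetneq Y_p=F_N$ be the clusters containing it. Put $\lambda_j=\lambda(Y_j)$, $h_0=0$, and $h_j=\phi(u)-\min_{Y_j}\phi$. Define
$$\psi(u)=\sum_{j=1}^p\lambda_j(h_j-h_{j-1}).$$
The $h_j$ are nondecreasing, so $\psi\ge0$. They all vanish if $u$ minimizes $\phi$, which gives (a).

Parts (b) and (c) are clear when $u=v$. Otherwise let $X=X(u,v)=Y_k$, and write $w=w(X)$. A term with $j>k$ equals $\lambda_j(\min_{Y_{j-1}}\phi-\min_{Y_j}\phi)$, and it also appears in $\psi(v)$. By summation by parts, the first $k$ terms add up to $\lambda(X)h_k+E(u)$, where
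$$E(u)=\sum_{j=1}^{k-1}(\lambda_j-\lambda_{j+1})h_j.$$
Define $E(v)$ in the same way from the clusters between $v$ and $X$. Then
\begin{equation}\label{eq:psi}
\psi(u)-\psi(v)=\lambda(X)\big(\phi(u)-\phi(v)\big)+E(u)-E(v).
\end{equation}
The assumption on $\phi$ gives
\begin{equation}\label{eq:h}
h_j\le2R(Y_j)+\kappa\,w(Y_j)\le2(1+\kappa)R(Y_j).
\end{equation}
By Theorem~\ref{thm:scale}(c), both $|E(u)|$ and $|E(v)|$ are at most $2(1+\kappa)K\lambda(X)w$. Hence $|\psi(u)-\psi(v)|\lesssim\lambda(X)(D(u,v)+w)$, and (b) follows from Theorem~\ref{thm:scale}(b).

For (c) this error bound is too weak, because it exceeds the toll. We improve it separately at the two ends.

\emph{The error at $v$.} Let $Y$ be a cluster with $v\in Y\subsetneq X$, and let $v'\in Y$. Then $X(u,v')=X$, so $u$ pays the same toll to reach $v$ and $v'$. Thus $c_N(u,v')\le c_N(u,v)+2R(Y)$, and
$$\phi(v')\ge\phi(u)-c_N(u,v')\ge\phi(v)-1-2R(Y)\ge\phi(v)-3R(Y).$$
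So $\phi(v)-\min_Y\phi\le3R(Y)$, and Theorem~\ref{thm:scale}(c) gives $E(v)\le3K\lambda(X)w$.

\emph{The error at $u$.} Let $h'_0=0$ and $h'_j=\min\{h_j,\kappa\,w(Y_j)\}$. This sequence is nondecreasing, and $h'_{k-1}\le\kappa w/2$. Therefore
$$\sum_{j=1}^{k-1}(\lambda_j-\lambda_{j+1})h'_j=\sum_{j=1}^{k-1}\lambda_j(h'_j-h'_{j-1})-\lambda(X)h'_{k-1}\ge-\frac\kappa2\lambda(X)w.$$
By \eqref{eq:h}, $0\le h_j-h'_j\le2R(Y_j)$. Theorem~\ref{thm:scale}(c) now gives $E(u)\ge-(\kappa/2+2K)\lambda(X)w$.

Substituting both bounds into \eqref{eq:psi}, and using $w\ge1$ and $\kappa=10K+4$, we obtain
$$\psi(u)-\psi(v)\ge\lambda(X)\Big(D(u,v)+\kappa w-1-\frac\kappa2w-5Kw\Big)\ge\lambda(X)\big(D(u,v)+w\big).$$
Theorem~\ref{thm:scale}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
By duality for the transportation problem, there are prices $p_a\ge0$ such that $M(i)$ minimizes $c(t_i,a)+p_a$ for every $i$, and $p_a=0$ whenever $M$ does not fill $a$ to capacity. Let $\Phi(b)=\min_a\{c(b,a)+p_a\}$. Then $|\Phi(a)-\Phi(b)|\le c(a,b)$ and $0\le\Phi(a)\le p_a$. So every unfilled candidate minimizes $\Phi$. Also $\Phi(t_i)=c(t_i,M(i))+p_{M(i)}\ge c(t_i,M(i))+\Phi(M(i))$, and hence
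\begin{equation}\label{eq:tight}
\Phi(t_i)-\Phi(M(i))=c(t_i,M(i)).
\end{equation}

For each nontrivial bloc $N$ and $u\in F_N$, let $\phi_N(u)$ be the minimum of $\Phi/\eta_N$ over the child containing $u$. This function satisfies the hypothesis of Lemma~\ref{lem:dual}. Let $\psi_N$ be the function which the lemma provides, and put
$$\Psi(a)=\sum_{\text{nontrivial blocs }N\ni a}\psi_N(\pi_N(a)).$$
If $a$ minimizes $\Phi$ over $N$, then $\pi_N(a)$ minimizes $\phi_N$, and the term of $N$ is zero. In particular $\Psi$ is nonnegative and vanishes on unfilled candidates. So an optimal assignment $M^*$ for $d$ satisfies
\begin{equation}\label{eq:cap}
\sum_i\Psi(M(i))=\sum_aq_a\Psi(a)\ge\sum_i\Psi(M^*(i)).
\end{equation}

We claim that for every voter $i$ and all candidates $a,b$,
\begin{align}
|\Psi(a)-\Psi(b)|&\lesssim d(i,a)+d(i,b),\label{eq:up}\\
d(i,M(i))&\lesssim d(i,t_i)+\Psi(t_i)-\Psi(M(i)).\label{eq:down}
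\end{align}
When proving \eqref{eq:down} we take $a=t_i$ and $b=M(i)$. Let $N$ be the smallest bloc containing $a$ and $b$. The terms of larger blocs cancel in $\Psi(a)-\Psi(b)$. If $N$ is trivial, then $\Psi(a)=\Psi(b)$ and $d(i,b)\le\tau d(i,a)$, so both claims hold. Suppose that $N$ is nontrivial, and let $u=\pi_N(a)$ and $v=\pi_N(b)$.

For \eqref{eq:up}, a bloc containing just one of $a,b$ contributes at most a constant times its diameter, by parts (a) and (b) of Lemma~\ref{lem:dual}. By Lemma~\ref{lem:sep} these contributions total $\lesssim d(a,b)\le d(i,a)+d(i,b)$. The bloc $N$ contributes $\lesssim d(i,u)+d(i,v)$, which is $\lesssim d(i,a)+d(i,b)$ by \eqref{eq:rep}.

For \eqref{eq:down}, let $b'$ be in the same child of $N$ as $b$. Then $c(a,b')=c(a,b)$, so \eqref{eq:tight} gives $\Phi(b')\ge\Phi(a)-c(a,b')=\Phi(b)$. Thus $b$ minimizes $\Phi$ on its child, and the blocs below $N$ contribute nothing to $\Psi(b)$. Their contribution to $\Psi(a)$ is nonnegative. Hence $\Psi(a)-\Psi(b)\ge\psi_N(u)-\psi_N(v)$. On the child containing $a$ we have $\Phi\ge\Phi(a)-\eta_N$, so $\phi_N(u)-\phi_N(v)\ge c_N(u,v)-1$. By \eqref{eq:rep} and Lemma~\ref{lem:dual}(c),
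$$d(a,b)\lesssim d(u,v)\lesssim\Psi(a)-\Psi(b).$$
The triangle inequality gives \eqref{eq:down}.

Finally, we apply \eqref{eq:down}, \eqref{eq:cap}, \eqref{eq:up} and \eqref{eq:top} in this order:
\begin{align*}
SC(M)&\lesssim\sum_i\big[d(i,t_i)+\Psi(t_i)-\Psi(M(i))\big]\\
&\le\sum_i\big[d(i,t_i)+\Psi(t_i)-\Psi(M^*(i))\big]\\
&\lesssim\sum_i\big[d(i,t_i)+d(i,M^*(i))\big]\le(\tau+1)\,SC(M^*).\qedhere
\end{align*}
\end{proof}

\section{Distortion for Maximum Cost}
The same distances $c$ also protect the worst-off voter, if we optimize them differently.

\begin{arule}\label{rule:max}
Choose an assignment $M$ for which the list of values $c(t_i,M(i))$, sorted from largest to smallest, is lexicographically least.
\end{arule}

This is again a minimum-cost flow problem: give the $k$-th smallest distinct value of $c$ the cost $(n+1)^k$.

\begin{theorem}\label{thm:max}
For every $\tau>1$, the maximum cost distortion of Assignment Rule~\ref{rule:max} is at most a constant depending only on $\tau$.
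\end{theorem}

\begin{proof}
Let $M^*$ minimize the maximum cost, and let $\mu=MC(M^*)$. A \emph{region} is either a trivial bloc, or a set $\pi_N^{-1}(X)$ where $X$ is a cluster of a nontrivial bloc $N$. Every bloc is a region. Call a region $Z$ \emph{closed} if the three conditions $t_i\in Z$, $M(i)\in Z$ and $M^*(i)\in Z$ define the same set $\V_Z$ of voters. Clearly $\Cand$ is closed. We show by induction on $|Z|$ that $d(i,M(i))\lesssim\mu$ for every closed $Z$ and $i\in\V_Z$. The inductive step will not increase the constant.

We may assume that $\V_Z$ is nonempty. If $Z$ is a trivial bloc, then $d(i,M(i))\le\tau d(i,M^*(i))\le\tau\mu$. So let $Z=\pi_N^{-1}(X)$, and put
$$\rho=\max_{i\in\V_Z}c(t_i,M^*(i))/\eta_N.$$
Since $Z$ is closed, replacing $M$ by $M^*$ on $\V_Z$ gives another assignment. The choice of $M$ therefore implies that $c(t_i,M(i))\le\eta_N\rho$ for all $i\in\V_Z$.

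\textbf{Case 1: $\rho<\kappa\,w(X)$.} Split $X$ into its components at scale $w(X)/2$, including singletons. Their preimages under $\pi_N$ partition $Z$ into smaller regions. Candidates in different parts have $c\ge\eta_N\kappa\,w(X)$. So for each $i\in\V_Z$, the candidates $t_i$, $M(i)$ and $M^*(i)$ lie in one part. Every part is closed, and the induction hypothesis applies.

\textbf{Case 2: $\rho\ge\kappa\,w(X)$.} Let voter $j$ attain $\rho$, and let $u=\pi_N(t_j)$ and $v=\pi_N(M^*(j))$. Since $\rho>1$, we have $u\ne v$ and $\rho=c_N(u,v)$. Either $X(u,v)=X$, or $w(X(u,v))\le w(X)/2$ and so $D(u,v)\ge\kappa\,w(X)/2\ge w(X)$. Theorem~\ref{thm:scale}(b), \eqref{eq:rep} and \eqref{eq:top} give
$$\lambda(X)\rho\le\kappa\,\lambda(X)\big(D(u,v)+w(X)\big)\lesssim d(j,u)+d(j,v)\lesssim d(j,t_j)+d(j,M^*(j))\lesssim\mu.$$
By Theorem~\ref{thm:scale}(a), any two points of $X$ within $D$-distance $\rho$ are then within $d$-distance $\lesssim\mu$. This applies to $\pi_N(t_i)$ and $\pi_N(M(i))$ for each $i\in\V_Z$. It also applies to each point of $X$ and a neighbor of it at scale $w(X)$, since $2w(X)\le\rho$. By Lemma~\ref{lem:sep}, every child of $N$ inside $Z$ therefore has $d$-diameter $\lesssim\mu$. Hence $d(t_i,M(i))\lesssim\mu$, and \eqref{eq:top} gives $d(i,M(i))\lesssim\mu$.
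\end{proof}

Theorems~\ref{thm:sum} and~\ref{thm:max} together prove Theorem~\ref{thm:main}.

\section{Conclusion}
For metric matching, the distortion achievable with rankings grows with the number of voters. The distortion achievable with strong preferences alone does not, for any fixed threshold $\tau>1$. Up to a factor depending only on $\tau$, these ballots are as useful for capacitated assignment as the distances themselves.

Our constants are far too large to guide practice, and we have not tried to reduce them. Theorem~\ref{thm:lower} shows that a good threshold for social cost is neither very large nor very close to $1$, but the best threshold and its distortion remain open. Our proof also uses the fact that the threshold is known and sharp: the two kinds of step in Lemma~\ref{lem:drift} rely on the same number $\tau$. We do not know what can be guaranteed when voters may answer either way for ratios close to the threshold.

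\end{document}
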